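# Best-of-$m$ Is the Worst Case: The Sharp Error of Shared-Pool Reward Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-pool estimation approximates the law of a reward that depends on $m$ random responses by evaluating it on $K$ subsets of one pool of $N$ responses. For a reward with $d$ values, existing distribution-free bounds treat the pool as $N/m$ independent contexts. We show that for large $d$ it is worth $(2-1/m)N/m$ of them. The worst-case total variation error is asymptotic to
$$\sqrt{\frac d{2\pi}\Big(\frac1K+\frac{m^2}{(2m-1)N}\Big)}$$
whenever $d\to\infty$ and this quantity tends to zero, uniformly in $m\ge2$. The proof shows that, up to an explicit lower-order term, no rule is worse than one that reports the label of the highest-ranked response. We give finite-sample confidence bounds and prove that no estimator has better leading constants in the pool size.

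## 1 Introduction

In self-rewarding reinforcement learning, the reward of a response depends on the responses sampled with it. Wang et al. (2026) introduced Group-Marginalized Advantage Estimation (GMAE), which estimates the resulting reward law by drawing many contexts from a shared pool. Their Theorem 1 bounds the total variation error of this estimate.

Their proof compares the pool with a family of disjoint contexts, so it credits nothing to the reuse of responses. For a single rare reward value this can be accurate. We show that it cannot be accurate for all values at once.

The reason is that a rare value can be attributed to one response of the context, with a small error, and each context has only one unit of credit to assign. This constrains the estimator in the way a single prize constrains an auction. It identifies the worst rules, gives the exact constant in the support-size term, and saves a factor $2-1/m$ in pool size over the best block bound. Combining it with a theorem of Lebedev (2026) also gives the exact pool constant in the confidence term.

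## 2 Preliminaries: Shared-Pool Estimation

Fix the focal response. With $G\ge3$ main and $G'$ auxiliary responses, put
$$m=G-1,\qquad N=G+G'-1,\qquad n=N/m,\qquad T=\binom Nm.$$
The other responses $Z_1,\dots,Z_N$ are independent copies of a random element $Z$ of a space $\mathcal Z$. A **rule** is a symmetric measurable map $\rho:\mathcal Z^m\to[d]$, where $d\ge2$ and the reward values are numbered $1,\dots,d$. The target $P=(p_v)$ is the law of $\rho(Z_1,\dots,Z_m)$.

Let $\overline P$ be the empirical law of $\rho$ over all $T$ contexts in the pool. Let $\widehat P$ be its empirical law over $K$ contexts drawn uniformly without replacement. For $\delta\in(0,1)$, write
$$D=d_{\rm TV}(\widehat P,P),\qquad L=\log(1/\delta),\qquad \eta=1/K+1/n.$$
Theorem 1 of Wang et al. (2026) states that, with probability at least $1-\delta$,
$$D\le\sqrt{d\log2+\log(4/\delta)}\,\Big(\frac1{\sqrt{2K}}+\frac1{\sqrt n}\Big).\tag1$$

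**Best-of-$m$ Rules.** In a *best-of-$m$ rule*, a response is a pair $(U,V)$. The score $U$ is uniform on $[0,1]$, and the label $V\in[d]$ may depend on it. The rule returns the label with the highest score.

**Relation to GMAE.** Large $d$ arises even with binary rewards. If $\rho$ is the teacher's pseudo-label in GMAE$_{\rm CR}$, where $m=G$ and $N=G+G'$, then $2D$ is the total error in the reward probabilities of all $d$ answers. The pseudo-label of GMAE$_{\rm SR}$ is of best-of-$m$ type once its ranking is held fixed.

## 3 On the Limitation of Disjoint-Block Bounds

Known tools already improve (1) in two ways, and we use these as benchmarks.

First, combine the floor-free Hoeffding inequality (Wang et al., 2017; Ai et al., 2026), Hoeffding's bound for sampling without replacement, and a union bound. This gives, with probability at least $1-\delta$,
$$D\le\sqrt{\eta L_d/2},\qquad L_d=\log\big((2^d-2)/\delta\big).\tag2$$

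Second, by the block argument of Hoeffding (1963), $\overline P$ is no worse under convex loss than the empirical law of $\lfloor n\rfloor$ independent rewards. The sharp result for independent samples (Han et al., 2015; Kamath et al., 2015) then gives
$$\mathbb E\,d_{\rm TV}(\overline P,P)\le(1+o(1))\sqrt{\frac{d-1}{2\pi n}}\qquad(n/d\to\infty).\tag3$$

Treating the values separately cannot improve (3) for large $d$. Suppose value $v$ occurs exactly when some response falls in a set $B$. As $\Pr(Z\in B)\to0$, the variance of $\overline P_v$ is asymptotic to $p_v/n$, just as for $n$ independent rewards. Any gain must come from the interaction between values.

## 4 The Sharp Error of Shared-Pool Estimation

Section 4.1 states the bound, and Section 4.2 gives the three results behind it. Proofs are in Appendix B.

### 4.1 Main Bound

Define
$$\kappa=\frac m{2m-1},\qquad \theta=\frac12\Big(1-\frac1{2m}\Big)^{2m-1}.$$
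As $m$ grows, $\kappa$ decreases to $1/2$ and $\theta$ decreases to $1/(2e)$. The benchmarks correspond to $\kappa=1$ and $\theta=1/4$.

**Theorem 1 (Sharp Approximation Error).** *For every rule and response law, with probability at least $1-\delta$,*
$$D\le\sqrt{\frac d{2\pi}\Big(\frac1K+\frac\kappa n\Big)}+\sqrt{2L\Big(\frac1{4K}+\frac\theta n\Big)}+\frac{\sqrt5\,d^{1/4}}{2\sqrt n}+2\big((d+L)\eta\big)^{3/4}.\tag4$$
*If $n\ge2$, then also, with probability at least $1-\delta$,*
$$D\le\sqrt{2L_d\Big(\frac1{4K}+\frac{\theta n}{(n-1)^2}\Big)}+\frac{L_d}{3n}.\tag5$$
*Whenever the bound (1) is below one, (5) applies and is strictly smaller.*

The last two terms of (4) are negligible against the first two when $d+L\to\infty$ and $(d+L)\eta\to0$, however $m$ varies. Lebedev's theorem is used only for the value of $\theta$. Without it, (4) and (5) hold with $1/4$ in place of $\theta$.

### 4.2 Core Argument

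**Step I: Reduction to a Weighted Sample.** Write $X\le_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$. Let $U$ be uniform on $[0,1]$.

**Theorem 2 (Weighted-Sample Representation).** *For every rule and response law, there are functions $w_1,\dots,w_d:\mathcal Z\to[0,1]$ with*
$$m\,\mathbb Ew_v(Z)=p_v,\qquad \sum_vw_v(Z)\le_{\rm cx}U^{m-1},\tag6$$
*such that, for every $N\ge m$, the averages $\widetilde P_v=\frac1n\sum_{i=1}^Nw_v(Z_i)$ satisfy*
$$\mathbb E|\overline P_v-\widetilde P_v|\le\sqrt5\,p_v^{3/4}/\sqrt n.\tag7$$

For a rare value, the error in (7) is much smaller than the usual scale $\sqrt{p_v/n}$. The constant $\kappa$ arises from (6) as $m\,\mathbb EU^{2m-2}$.

**Step II: The Worst Rule.** Best-of-$m$ rules attain equality in the convex-order constraint, which makes them extremal.

**Theorem 3 (Best-of-$m$ Comparison).** *For every rule and response law, there is a best-of-$m$ rule with the same reward law $P$ whose error $D^*$ satisfies, for all $N$ and $K$,*
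$$\mathbb ED\le\mathbb ED^*+\sqrt5\,d^{1/4}/\sqrt n.\tag8$$
*Moreover, for $n\ge2$,*
$$\mathbb ED\le\sqrt{\frac d{2\pi}\Big(\frac1K+\frac\kappa n\Big)}+\frac{\sqrt5\,d^{1/4}}{2\sqrt n}+\frac34d\eta.\tag9$$

Inequality (8) uses no normal approximation. It therefore also identifies the asymptotically worst rules when $d$, $n$ and $K$ grow proportionally and the error stays of constant size.

**Step III: Concentration Around the Mean.** Bounded differences in the responses would lose a factor $\sqrt m$. The next result avoids this loss.

**Theorem 4 (Concentration).** *Let $n\ge2$. Each of $D-\mathbb ED$ and $\mathbb ED-D$ is, with probability at least $1-\delta$, at most*
$$\sqrt{2L\Big(\frac1{4K}+\frac\theta n\Big)}+\frac{\sqrt d\,L^{1/4}}{n^{3/4}}+\frac{L+1/2}n.\tag{10}$$

## 5 Extended Analysis

### 5.1 Can the Constants Be Improved?

An *estimator* is any possibly randomized probability vector computed from the rule and the whole pool. It has no evaluation budget, but it does not know the response law. In the following limits, $m\ge2$ may vary arbitrarily.

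**Theorem 5 (Optimality).**

*(a) Take the best-of-$m$ rule whose label is uniform and independent of the score. If $d\to\infty$ and $d\eta\to0$, then*
$$D\Big/\sqrt{\tfrac d{2\pi}\big(\tfrac1K+\tfrac\kappa n\big)}$$
*tends to one in probability, and its expectation tends to one.*

*(b) If $d/n\to0$, every estimator has worst-case expected error at least $(1-o(1))\sqrt{\kappa(d-1)/(2\pi n)}$.*

*(c) Let $L\to\infty$ and $(d+L)/n\to0$. If an estimator has error at most $r$ with probability at least $1-\delta$ for every rule and response law, then*
$$r\ge(1-o(1))\max\Big\{\sqrt{\tfrac{\kappa(d-1)}{2\pi n}},\ \sqrt{\tfrac{2\theta L}n}\Big\}.$$

The first term of (4) is thus exact for every ratio $K/n$. When $K\gg n\gg d\gg1$, shared-pool estimation is minimax optimal, including the constant.

The table gives the leading pool size that each bound requires for a small error $\varepsilon$ when $K\gg n$.

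| Bound | $N\varepsilon^2/(md)$ for $d\gg L\gg1$ | $N\varepsilon^2/(mL)$ for $L\gg d$ |
|---|---|---|
| Wang et al. (2026) | $0.693$ | $1$ |
| Benchmarks of Section 3 | $0.159$ | $0.5$ |
| **Theorem 1 (optimal)** | $\kappa/(2\pi)$ | $2\theta$ |
| Theorem 1 at $G=16$ | $0.082$ | $0.374$ |

### 5.2 Scope of the Result

When $d$ and $L$ are comparable and $K\gg n$, Theorem 5(c) matches (4) only within a factor of two. We have not optimized the lower-order terms: (9) overtakes (3) only for $d$ of order $10^4$ or more. For small $d$, one should use the smaller of (2) and (5).

At $G=G'=16$, no distribution-free guarantee for $\widehat P$ can be strong. Give reward one when all 15 companions lie in a set of probability $0.91$. With probability $0.91^{31}>0.05$, the whole pool lies in that set, and then $D=1-0.91^{15}>3/4$ for every $K$.

## 6 Related Work

**U-Statistics and Distribution Estimation.** The closest distribution-free bounds are those of Section 3. Arcones (1995), Maurer (2022), Ritzwoller and Syrgkanis (2024), and Minsker and Yao (2026) give deviation bounds governed by the linear projection of a given kernel. Nikoo et al. (2026) sharpen Hoeffding's variance bounds. Our question is how large the projections can be jointly when the kernels form a partition. The answer $\theta$ for a single bounded kernel follows from Lebedev (2026), who extends Ahlswede and Katona (1978). An equivalent constant appears in Li and Prokhorov (2024). We claim no novelty for that scalar inequality.

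**Selection and Stability.** The constraint in (6) is the feasibility condition for symmetric auctions (Border, 1991; Hart and Reny, 2015). Best-of-$m$ is the MinHash rule. Bavarian et al. (2016) prove optimality results for it among strategies that must output a member of their input set, whereas our rules have no such restriction. The principle that small stable sets are explained by few elements also underlies small-set expansion (Khot et al., 2018).

Our proofs borrow the stopping argument of Hoffmann-Jørgensen (1974), the leave-one-out view of subsampling of Soloff et al. (2024), and the testing argument of Ziv and Zakai (1969).

## 7 Conclusion

Up to a lower-order error, the complete-pool estimate is a weighted sample whose weights are dominated by those of a best-of-$m$ rule. For many-valued rewards, reusing responses therefore multiplies the worst-case effective sample size by exactly $2-1/m$, and no estimator gains more. The exact constant when $d$ and $\log(1/\delta)$ are comparable remains open.

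## Appendix A: Cited Results

Throughout, $\gamma$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

**(F1) Hoeffding (1948).** Let $h$ be bounded and symmetric, and let $g(z)=\mathbb Eh(z,Z_2,\dots,Z_m)$. Then $m\operatorname{Var}g\le\operatorname{Var}h$. The average of $h$ over all contexts has variance at most $\operatorname{Var}h/n$ and equals
$$\mathbb Eh+\frac1n\sum_{i=1}^N\big(g(Z_i)-\mathbb Eh\big)+\Delta.$$
Here $\Delta$ is orthogonal to every function of a single $Z_i$, and $\mathbb E\Delta^2\le\operatorname{Var}h/n^2$. These bounds hold because averaging multiplies the variance of the degree-$j$ component by $\binom mj/\binom Nj\le n^{-j}$.

**(F2) Strassen (1965).** Bounded real variables with $X\le_{\rm cx}Y$ can be coupled so that $\mathbb E[Y\mid X]=X$.

**(F3) Goldstein (2010).** Let $S=\sum X_i$ have independent centered summands with $|X_i|\le b$, and variance $\sigma^2$. For 1-Lipschitz $\varphi$,
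$$|\mathbb E\varphi(S)-\mathbb E\varphi(\sigma\gamma)|\le\sigma^{-2}\sum\mathbb E|X_i|^3\le b.$$
This also applies to centered hypergeometric variables, since a hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

**(F4) Boucheron et al. (2013, Theorem 6.6 and Section 2.4).** Let $F$ be a bounded function of independent variables, and let $F_i$ be any bounded function of all but the $i$-th. With $\phi(y)=e^y-1-y$,
$$\operatorname{Ent}(e^{\lambda F})\le\sum_i\mathbb E\big[e^{\lambda F}\phi(\lambda(F_i-F))\big].$$
Also, if $\log\mathbb Ee^{\lambda X}\le\nu\lambda^2/(2(1-c\lambda))$ for $0<\lambda<1/c$, then $\Pr(X>\sqrt{2\nu L}+cL)\le e^{-L}$.

**(F5) Lebedev (2026, Theorem 1.1, evaluated in the proof of Corollary 1.2).** Fix $m\ge2$. In an $m$-uniform hypergraph on $M$ vertices with edge density $p$, divide the degrees by $\binom{M-1}{m-1}$. Their mean square is at most
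$$\max\{p^{2-1/m},\ (1-p)^{2-1/m}+2p-1\}+o(1)$$
as $M\to\infty$, uniformly in $p$.

## Appendix B: Theory of Shared-Pool Estimation

### B.1 Weighted-Sample Representation

*Proof of Theorem 2.* Fix $v$. Write $h=\mathbf 1\{\rho=v\}$ and $p=p_v$, and define $g$ as in (F1).

Call $s:\mathcal Z^m\to[0,1]$ a *selection* if it is symmetric in its last $m-1$ arguments and
$$\sum_{i=1}^ms(Z_i,Z_{-i})=h(Z_1,\dots,Z_m)\quad\text{a.s.},$$
where $Z_{-i}$ lists the other $m-1$ responses. Its *weight* is $w_s(z)=\mathbb Es(z,Z_2,\dots,Z_m)$. For bounded $f$,
$$m\,\mathbb E[w_sf]=\mathbb E\sum_{i=1}^ms(Z_i,Z_{-i})f(Z_i).\tag{11}$$
In particular, $m\,\mathbb Ew_s=p$.

**Choosing the selection.** The selections form a closed, bounded, convex subset of $L^2$ containing $h/m$. Hence the continuous convex functional $\operatorname{Var}(g-w_s)$ has a minimizer $s_v$. Let $w_v$ be its weight, and put
$$f=g-w_v-\mathbb E(g-w_v),\qquad\sigma^2=m\,\mathbb Ef^2.$$
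We claim that
$$m\operatorname{Var}(g-w_v)=\sigma^2\le4p^{3/2}.\tag{12}$$

Assume $p,\sigma>0$, since otherwise the claim is trivial. First-order optimality gives $\mathbb E[fw_s]\le\mathbb E[fw_v]$ for every selection $s$. Take the selection that divides $h$ equally among the indices maximizing $f(Z_i)$. By (11),
$$\sigma^2=m\,\mathbb E[f(g-w_v)]\le m\,\mathbb E[f(g-w_s)]=\mathbb E[hR],$$
where $R=\sum_{i\le m}f(Z_i)-\max_{i\le m}f(Z_i)$.

**Bounding the trimmed sum.** Fix $t>0$. Let $S_k=\sum_{i\le k}f(Z_i)$, and let $\tau$ be the first $k\le m$ with $S_k>2t$, or $\infty$ if there is none. Note that $R\le S_m-f(Z_k)$ for every $k\le m$. There are two cases.

- If $\tau=\infty$, then $R\le S_{m-1}\le2t$.
- If $\tau\le m$, then $R\le S_{\tau-1}+(S_m-S_\tau)\le2t+(S_m-S_\tau)$.

Kolmogorov's inequality gives $\Pr(\tau\le m)\le\sigma^2/(4t^2)$. Given $\tau=k$, the increment $S_m-S_k$ has second moment at most $\sigma^2$. Since $(y-t)_+\le y^2/(4t)$, we get $\mathbb E(R-3t)_+\le\sigma^4/(16t^3)$. Therefore
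$$\sigma^2\le\mathbb E[hR]\le3pt+\frac{\sigma^4}{16t^3}.$$
At $t=\sigma p^{-1/4}/2$, the right side equals $2\sigma p^{3/4}$. This proves (12).

**Deducing (7).** By (F1), $\overline P_v-\widetilde P_v=\frac1n\sum_{i\le N}f(Z_i)+\Delta$, so
$$\mathbb E(\overline P_v-\widetilde P_v)^2\le\frac{4p^{3/2}}n+\frac p{n^2}.$$
If $p\ge n^{-2}$, this is at most $5p^{3/2}/n$. If $p<n^{-2}$, use instead that both variables are nonnegative with mean $p$. This gives $\mathbb E|\overline P_v-\widetilde P_v|\le2p\le2p^{3/4}/\sqrt n$. So (7) holds in both cases.

**Deducing (6).** Put $w=\sum_vw_v$, so that $\mathbb Ew=1/m=\mathbb EU^{m-1}$. Since $\sum_v\sum_is_v(Z_i,Z_{-i})=1$, identity (11) shows that every set $B$ of probability $b$ satisfies
$$m\,\mathbb E[w\mathbf 1_B]\le\Pr(Z_i\in B\text{ for some }i\le m)=1-(1-b)^m.$$
Taking $B=\{w>c\}$ gives
$$\mathbb E(w-c)_+\le\int_{1-b}^1(u^{m-1}-c)\,du\le\mathbb E(U^{m-1}-c)_+$$
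for every real $c$. Together with the equality of means, this is the convex order in (6). ∎

### B.2 Best-of-$m$ Comparison

**Lemma 6 (Conditional Loss).** *There are convex 1-Lipschitz functions $\ell_v:\mathbb R\to\mathbb R$, depending only on $p_v$, $T$ and $K$, such that*
$$\mathbb E[D\mid Z_1,\dots,Z_N]=\Psi(\overline P),\qquad\Psi(u)=\frac12\sum_v\ell_v(u_v).$$

*Proof.* Let $I_1,\dots,I_T$ be the indicators of a uniform $K$-subset of $[T]$. Put
$$H_j=I_1+\dots+I_j,\qquad\varphi(k)=|k/K-p_v|,\qquad\ell_v(j/T)=\mathbb E\varphi(H_j).$$
This gives the stated identity. Consecutive values of $\ell_v$ differ by at most $\mathbb EI_{j+1}/K=1/T$. By exchangeability, their second difference is
$$\mathbb E\big[I_{j+1}I_{j+2}\big(\varphi(H_j+2)-2\varphi(H_j+1)+\varphi(H_j)\big)\big]\ge0.$$
Interpolate linearly, and extend to $\mathbb R$ with the end slopes. ∎

*Proof of Theorem 3.* **Constructing the rule.** By (6) and (F2), we can attach to $Z$ a uniform score $U$ with $\mathbb E[U^{m-1}\mid Z]=w(Z)$. Given $(Z,U)$, draw $V=v$ with probability $w_v(Z)/w(Z)$, choosing arbitrarily if $w(Z)=0$. Set $w_v^*(U,V)=U^{m-1}\mathbf 1\{V=v\}$. Then
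$$\mathbb E[w_v^*\mid Z]=w_v(Z).\tag{13}$$
The best-of-$m$ rule for $(U,V)$ returns $v$ with probability $m\,\mathbb Ew_v^*=p_v$.

We check that its weights $w_v^*$ satisfy (12). Let $a(t)=\Pr(V=v\mid U=t)$. The function $g$ of this rule is $w_v^*+r$, where
$$r(U)=\int_0^1\mathbf 1\{U<t\}\,(m-1)t^{m-2}a(t)\,dt.$$
The indicator has standard deviation $\sqrt{t(1-t)}$. Minkowski's inequality and the substitution $y=t^m$ give
$$\sqrt{m\operatorname{Var}r}\le\int_0^1\sqrt{m(y^{-1/m}-1)}\;a(y^{1/m})\,dy.$$
The quantity $m(y^{-1/m}-1)$ decreases in $m$, so it is at most $2y^{-1/2}$. Also, $0\le a\le1$ and $\int_0^1a(y^{1/m})\,dy=p_v$. The integral is therefore at most
$$\sqrt2\int_0^{p_v}y^{-1/4}\,dy\le2p_v^{3/4}.$$
So (12) holds for the weights $w_v^*$, and hence so does (7).

**Comparing the errors.** Apply the coupling independently to each response in the pool. By (13), $\widetilde P=\mathbb E[\widetilde P^*\mid Z_1,\dots,Z_N]$. Both rules have the same function $\Psi$.

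Put $\omega=\sqrt5\,d^{1/4}/(2\sqrt n)$. Since $\sum_vp_v^{3/4}\le d^{1/4}$, Lemma 6, (7) and Jensen's inequality give
$$\mathbb ED\le\mathbb E\Psi(\widetilde P)+\omega\le\mathbb E\Psi(\widetilde P^*)+\omega\le\mathbb ED^*+2\omega.$$
This is (8).

**Evaluating the mean.** Let $n\ge2$ and $\beta=\frac{T-K}{K(T-1)}\le1/K$. Given the pool, $K\widehat P_v$ is hypergeometric, and $\widehat P_v$ has variance $\beta\overline P_v(1-\overline P_v)$. We make four successive replacements in $\mathbb E|\widehat P_v-p_v|$.

1. Replace $\widehat P_v$ by $\overline P_v+\gamma\sqrt{\beta\overline P_v(1-\overline P_v)}$. By (F3), the change is at most $1/K$.
2. Replace $\overline P_v$ under the square root by $p_v$. If $p_v\in\{0,1\}$, nothing changes. Otherwise use $|\sqrt{u(1-u)}-\sqrt{p(1-p)}|\le|u-p|/\sqrt{p(1-p)}$ and (F1). The change is at most $\sqrt{\beta/n}\le\eta/2$.
3. Replace the remaining $\overline P_v$ by $\widetilde P_v$. The change is bounded by (7).
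4. Replace $\widetilde P_v$ by an independent normal variable with the same mean and variance. By (F3), the change is at most $1/n$.

With $\sigma_v^2=\beta p_v(1-p_v)+m\operatorname{Var}(w_v)/n$, summing over $v$ gives
$$\Big|\mathbb ED-\frac1{\sqrt{2\pi}}\sum_v\sigma_v\Big|\le\omega+\frac34d\eta.\tag{14}$$
By (6),
$$m\sum_v\mathbb Ew_v^2\le m\,\mathbb Ew^2\le m\,\mathbb EU^{2m-2}=\kappa.$$
Thus $\sum_v\sigma_v^2\le1/K+\kappa/n$, and Cauchy–Schwarz gives (9). ∎

### B.3 Concentration Around the Mean

**Lemma 7 (Degree Variance).** *Let $\alpha$ be a real function on the $m$-subsets of $[N]$, with mean $\bar\alpha$ under the uniform law. Let $\alpha_i$ be its mean over the sets containing $i$. Then*
$$\sum_i(\alpha_i-\bar\alpha)^2\le n\operatorname{Var}\alpha.$$
*If $\alpha$ takes values in an interval of length one, the sum is also at most $n\theta$.*

*Proof.* First let $h$ be any symmetric $[0,1]$-valued kernel, with $g$ as in (F1). Sample $M$ independent points, and keep each $m$-subset as an edge independently with probability given by $h$. The normalized degree of a vertex converges in $L^2$ to the value of $g$ at its point. Hence (F5) gives
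$$\operatorname{Var}g\le\max_{0\le p\le1}(p^{2-1/m}-p^2)=\max_{0\le a\le1}a^{2m-1}(1-a)=\theta/m.\tag{15}$$

Now draw $J_1,\dots,J_m$ independently and uniformly from $[N]$. Let $S$ be uniform among the $m$-sets containing them, and set $h(J_1,\dots,J_m)=\mathbb E[\alpha(S)\mid J_1,\dots,J_m]$. Given $J_1=i$, symmetry makes $S$ uniform among the sets containing $i$. Thus $g(i)=\alpha_i$ and $\operatorname{Var}h\le\operatorname{Var}\alpha$. Apply (F1) for the first claim. For the second, shift $\alpha$ into $[0,1]$ and apply (15). ∎

The first claim alone gives the second with $1/4$ in place of $\theta$.

*Proof of Theorem 4.* **Sampling the contexts.** Condition on the pool and reveal the $K$ contexts in order. Two possible values of the next context can be coupled by transposing them in the later draws. The final sets then differ in at most one context, which changes $D$ by at most $1/K$. So each martingale increment has conditional range at most $1/K$, and Hoeffding's lemma gives
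$$\mathbb E\big[e^{\lambda(D-\Psi(\overline P))}\mid Z_1,\dots,Z_N\big]\le e^{\lambda^2/(8K)}.\tag{16}$$

**Smoothing.** For $b>0$, replace each $\ell_v(u)$ by its average over $[u-b,u+b]$, and call the resulting loss $\Psi_b$. Then $0\le\Psi_b-\Psi\le db/4$. The gradient of $\Psi_b$ lies in $[-\frac12,\frac12]^d$, and
$$|\Psi_b(u+y)-\Psi_b(u)-\langle\nabla\Psi_b(u),y\rangle|\le\|y\|_2^2/(4b).\tag{17}$$

**Leaving one response out.** Let $\overline P^{+i}$ and $\overline P^{-i}$ be the empirical laws over the contexts containing and avoiding $i$. Since $\overline P=\frac1n\overline P^{+i}+(1-\frac1n)\overline P^{-i}$,
$$y_i:=\overline P^{-i}-\overline P=\frac{\overline P^{-i}-\overline P^{+i}}n=\frac{\overline P-\overline P^{+i}}{n-1}.$$
Thus $\|y_i\|_1\le2/n$ and $\|y_i\|_2^2\le2/n^2$.

For the fixed pool, apply Lemma 7 to each indicator $\mathbf 1\{\rho=v\}$. Apply it also to the function assigning to a context the coordinate of $\nabla\Psi_b(\overline P)$ indexed by its reward. This gives
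$$\sum_i\|y_i\|_2^2\le\frac n{(n-1)^2},\qquad\sum_i\langle\nabla\Psi_b(\overline P),y_i\rangle^2\le\frac{\theta n}{(n-1)^2}.$$

Put $F=\Psi_b(\overline P)$ and $F_i=\Psi_b(\overline P^{-i})$. Then $|F_i-F|\le1/n$. By (17) and the triangle inequality in $\mathbb R^N$, every pool satisfies $\sum_i(F_i-F)^2\le\nu$, where
$$\sqrt\nu=\frac{\sqrt n}{n-1}\Big(\sqrt\theta+\frac1{\sqrt8\,bn}\Big)\le\sqrt{\frac\theta n}+n^{-3/2}\Big(1+\frac1{\sqrt2\,b}\Big).$$
The last step uses $n\ge2$ and $\theta\le1/4$.

**Exponential moments.** For $|y|\le|\lambda|/n<3$, we have $\phi(y)\le y^2/(2(1-|\lambda|/(3n)))$. By (F4), the function $\psi(\lambda)=\log\mathbb Ee^{\lambda(F-\mathbb EF)}$ therefore satisfies
$$\Big(\frac{\psi(\lambda)}\lambda\Big)'\le\frac\nu{2(1-|\lambda|/(3n))}.$$
Integrate from zero, and combine the result with (16) and the smoothing error. For $|\lambda|<3n$,
$$\log\mathbb Ee^{\lambda(D-\mathbb ED)}\le\frac{|\lambda|db}4+\frac{(\nu+1/(4K))\lambda^2}{2(1-|\lambda|/(3n))}.\tag{18}$$
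By (F4), each deviation is, with probability at least $1-\delta$, at most
$$\sqrt{2L\Big(\frac1{4K}+\frac\theta n\Big)}+\frac{db}4+\frac{\sqrt L}{bn^{3/2}}+\frac{\sqrt{2L}}{n^{3/2}}+\frac L{3n}.$$
Choose $b=2L^{1/4}n^{-3/4}d^{-1/2}$ and use $\sqrt{2L/n}\le(L+1)/2$. This gives (10). ∎

### B.4 Sharp Approximation Error

*Proof of Theorem 1.* Put $x=(d+L)\eta$. If $x>1$, then (4) is trivial. Otherwise $n\ge2$, and we add (9) and (10). Since $d\ge2$,
$$\frac34d\eta+\frac{L+1/2}n\le x\le x^{3/4},\qquad\frac{\sqrt d\,L^{1/4}}{n^{3/4}}\le x^{3/4}.$$
This proves (4).

For (5), fix a nonempty proper subset $A\subset[d]$ and repeat the proof of (18) for $\widehat P(A)-P(A)$. Its conditional mean is affine in $\overline P$, so no smoothing is needed. The analogue of (18) holds without its first term and with $\nu=\theta n/(n-1)^2$. Apply (F4) and a union bound over the $2^d-2$ sets.

Finally, suppose the bound (1) is below one, and put $\Lambda=d\log2+\log(4/\delta)$. Then $n>\Lambda>\log16$, so $y=1/n<0.361$ and $L_d/\Lambda\le1-y\log4$. Split the square root in (5) by subadditivity. Its $K$-term is smaller than that of (1). Since $\sqrt{2\theta}\le\sqrt{27/64}<0.65$, the remaining terms, divided by $\sqrt{\Lambda/n}$, total at most
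$$0.65(1-y)^{-1/2}+(1-y\log4)/3.$$
This function is convex and is below $0.99$ at both $y=0$ and $y=0.361$. ∎

### B.5 Optimality

*Proof of Theorem 5.* **Part (a).** Inequality (14) applies with the weights $w_v^*$. Since $1/m\le\kappa$,
$$\sigma_v^2=\beta\frac{d-1}{d^2}+\frac1n\Big(\frac\kappa d-\frac1{md^2}\Big)\ge\frac{d-1}{d^2}\Big(\beta+\frac\kappa n\Big).$$
Also $\beta\ge1/K-1/T\ge1/K-n^{-2}$, because $T\ge n^m$. Together with (9), this proves the claim about the expectation. For each fixed $\delta$, the bound (10) is $o(\sqrt{d\eta})$, which gives convergence in probability.

**Part (b).** Put $\mathcal I=\kappa n(d-1)/d^2\to\infty$ and fix $B>0$. For $\vartheta\in[-B,B]^d$ with coordinate average $\bar\vartheta$, take the best-of-$m$ rule with
$$\Pr(V=v\mid U)=\frac1d\Big(1+\frac{\vartheta_v-\bar\vartheta}{\sqrt{\mathcal I}}\,U^{m-1}\Big).$$
These are probabilities once $\mathcal I$ is large. The target is
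$$p_v=\frac1d+\frac{\kappa(\vartheta_v-\bar\vartheta)}{d\sqrt{\mathcal I}},$$
which is affine in $\vartheta_v$ with slope $c=d^{-1}\sqrt{\kappa(d-1)/n}$.

Fix the other coordinates, and compare $\vartheta_v=y-t$ with $\vartheta_v=y+t$, where $t>0$ and $|y|\le B-t$. The likelihood ratio of one response is $1+\xi$, where, uniformly,
$$\xi=(1+o(1))\,2t\,\mathcal I^{-1/2}U^{m-1}\big(\mathbf 1\{V=v\}-1/d\big).$$
Under the first law, $\mathbb E\xi=0$, $\|\xi\|_\infty\to0$ and $N\mathbb E\xi^2=4t^2+o(1)$. By Taylor expansion and Lindeberg's theorem, the log-likelihood ratio of the pool is asymptotically normal with mean $-2t^2$ and variance $4t^2$.

The two error probabilities of any test therefore sum to at least $2\Phi(-t)-o(1)$. This is uniform over the parameters, since the argument applies along every sequence of choices for which $t$ converges.

Let $Q$ be any estimator, and test by comparing $Q_v$ with the midpoint of the two targets. Then
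$$\Pr\nolimits_{y-t}(Q_v-p_v\ge ct)+\Pr\nolimits_{y+t}(Q_v-p_v<-ct)\ge2\Phi(-t)-o(1).$$
Give $\vartheta$ the uniform prior, and integrate over $y$ and the other coordinates. This yields
$$\Pr(|Q_v-p_v|\ge ct)\ge(1-t/B)\,2\Phi(-t)-o(1).$$
Define $Y=\frac12\sum_v\min\{|Q_v-p_v|,cB\}\le d_{\rm TV}(Q,P)$. Integrating over $t$ gives
$$\mathbb EY\ge\frac{cd}2\Big(\int_0^B(1-t/B)\,2\Phi(-t)\,dt-o(1)\Big).\tag{19}$$
The integral tends to $\sqrt{2/\pi}$ as $B\to\infty$, which proves (b).

**Part (c).** The hypothesis gives $\mathbb EY\le r+\delta cdB/2$. Since $\delta\to0$, (19) yields the first lower bound.

For the second, let the responses be Bernoulli$(a)$ and let the reward be their product, which equals one with probability $a^m$. Fix $0<q<q'<1$ and put
$$a_0=1-\frac1{2m},\qquad t^2=\frac{2qLa_0(1-a_0)}N,\qquad a_\pm=a_0\pm t.$$
Here $t/(1-a_0)\le2\sqrt{L/n}\to0$. Under $a_0$, the log-likelihood ratio of the pool for $a_0$ against $a_\pm$ thus has mean $(q+o(1))L$ and variance $O(L)$. By Chebyshev's inequality and a change of measure, every event $E$ satisfies
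$$\Pr\nolimits_{a_\pm}(E)\ge e^{-q'L}\big(\Pr\nolimits_{a_0}(E)-o(1)\big).$$

Let $E_-$ be the event that the estimated probability of reward one is at least $(a_+^m+a_-^m)/2$, and let $E_+$ be its complement. One of these has probability at least $1/2$ under $a_0$. For that sign, eventually $\Pr_{a_\pm}(E_\pm)>\delta$. On that event the error is at least $(a_+^m-a_-^m)/2$. Hence
$$r\ge\frac{a_+^m-a_-^m}2\ge ma_0^{m-1}t=\sqrt{\frac{2q\theta L}n}.$$
Letting $q\uparrow1$ completes the proof. ∎
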